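# Structure-Aware VarOpt Reservoirs for Unweighted Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reservoir holds $k$ records from a stream. It can admit a record only on arrival, and an evicted record is lost. VarOpt samples are the usual choice for its contents, since they have fixed size, prescribed inclusion probabilities and Chernoff bounds on every subset. Offline, a VarOpt sample can also be structure-aware: the number of sampled keys in a $d$-dimensional box can have variance about $k^{1-1/d}$ instead of $k$. Existing stream samplers gain structure awareness by giving up the VarOpt property.

We ask what is possible when the sampler may remember some keys whose records it has discarded. We consider unweighted, non-adaptive streams of at most $n$ keys in $\mathbb{R}^d$, with $n$ known and $d$ constant. We show that the best worst-case variance of a reservoir that is exactly VarOpt at all times is $k^{\max\{2/3,\,1-1/d\}}$, up to factors polylogarithmic in $n$. Thus from three dimensions on, a reservoir matches the best offline VarOpt sample up to these factors. Our sampler remembers $O(k^{4/3}\log n)$ keys. We claim no time bound for it, but a polynomial-time version satisfies all VarOpt inequalities within a factor $1+n^{-12}$.

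**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Statistical Computing

**General Terms:** Algorithms, Theory

**Keywords:** Reservoir sampling, VarOpt, Range queries, Negative dependence

## 1. INTRODUCTION

Many systems must decide at once whether to keep a record. As an example, consider a network monitor that retains the full contents of $k$ flows. Each flow has a short key, made of its addresses and ports, and a long payload. The monitor can afford to remember more keys than payloads, but it can never recover a payload it has dropped. Analysts later use the retained flows to study arbitrary subsets of the traffic, and most often *ranges*: products of intervals of keys.

The standard tool is reservoir sampling [19]. It is the unweighted case of stream VarOpt sampling [3, 6], and gives unbiased estimates with exponential tail bounds for every subset. It ignores the keys, so the number of samples in a large range has variance of order $k$.

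Cohen, Cormode and Duffield showed that offline, a VarOpt sample can reduce this variance to $O(k^{1-1/d})$ for boxes in $d$ dimensions [4]. For streams, they observed that only one pivot step turns a VarOpt sample and a new key into a VarOpt sample. They concluded that a stream sample cannot be both VarOpt and structure-aware, and relaxed the former requirement [5].

That argument combines two constraints. Evictions are irrevocable, and each step knows nothing beyond the current sample. Only the first is forced in our example. This paper asks how much it costs by itself.

**Example 1.** *Let $k=2$, and let keys $A<B<C<D$ arrive in that order. After three keys the sample is $AB$, $AC$ or $BC$, each with probability $1/3$. If it is $AB$, let $D$ replace a random member. Otherwise let $D$ replace $C$ with probability $1/4$. Each of $AC,BC,AD,BD$ now has probability $1/4$. This is a VarOpt sample that is exact on the range $\{A,B\}$. The step is not a pivot, because the survival probability of $A$ depends on its partner. It is unbiased only on average over the earlier sample.*

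Several lines of work are related. Merge-and-reduce summaries [2, 17] answer range queries well, but they do not maintain an equal-probability reservoir. Paige, Sejdinovic and Wood [14] choose evictions to fit the data, without prescribed inclusion probabilities. Tillé [18] balances a stream sample on given auxiliary variables. Naor, Srinivasan and Wajc [13] round online with strong negative dependence, where the ranges are prefixes in arrival order and nothing is evicted. Online thinning [8, 15] cancels the fluctuations of independent random points by discarding a few of them, and we use this idea too. To our knowledge, no reservoir that is VarOpt at all times was known to achieve variance $o(k)$ on all boxes.

### 1.1 Our Contributions

Let $S_t$ be the sample after $t$ keys, and put
$$V=k^{\max\{2/3,\;1-1/d\}}.$$
Throughout, keys have unit weight, the stream does not depend on the sampler's coins, and $d$ is constant. The notation $\tilde O$ hides a power of $\log n$ that depends only on $d$.

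**Theorem 1.** *For $2\le k\le n$ there is a reservoir sampler for streams of at most $n$ keys in $\mathbb{R}^d$ such that, for every stream and every $t\ge k$, the sample $S_t$ is VarOpt and*
$$\mathsf{Var}\,|S_t\cap R|=\tilde O(V)\quad\text{for every box }R.$$
*It remembers $O(k^{4/3}\log n)$ keys.*

**Theorem 2.** *Let $n\ge 2^{d+1}k$.*

*(a) There is a set of at most $n$ keys in $\mathbb{R}^d$ on which every VarOpt sample, even one drawn offline, has variance $\Omega(k^{1-1/d})$ on some box.*

*(b) Every reservoir sampler with inclusion probabilities $k/t$ has variance $\Omega(k^{2/3})$ on some box, for some stream of at most $n$ keys.*

So, up to logarithmic factors, two dimensions cost a VarOpt reservoir no more than one, and for $d\ge3$ irrevocability costs nothing.

The first component of our solution changes the strata of a sample using evictions alone. A stratum with $\mu$ sampled keys can be split, or merged with others, at the price of about $\sqrt\mu$ evictions. These evictions are due anyway, because the sampling rate $k/t$ keeps falling. The second component is a geometric rule for merging and splitting that keeps strata compact as their keys age. The third admits new keys while holding the size at exactly $k$, and then cancels the small bias left by rare failures.

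**Practicality.** Our results concern what is achievable. The logarithmic factors are large, and we report no experiments. The final bias correction uses exhaustive enumeration. Without it, the sampler takes time polynomial in $k$ and $\log n$ per key, and satisfies the VarOpt inequalities within a factor $1+n^{-12}$.

**Outline.** Section 3 introduces chains of samples and the operations on them. Section 4 builds a *plan* that says when each key should leave. Section 5 turns the plan into a reservoir, and Section 6 proves the lower bounds.

## 2. PRELIMINARIES

**Reservoir samplers.** We identify keys with their positions in the stream. A *reservoir sampler* has $S_k=[k]$. For $t>k$ it chooses $S_t\subseteq S_{t-1}\cup\{t\}$ of size $k$, without seeing later keys. The *standard rule* accepts key $t$ with probability $k/t$ and then evicts a uniformly random member of $S_{t-1}$.

**VarOpt samples.** Let $X_i$ indicate that key $i$ is sampled, and let $p_i=\mathsf E[X_i]$. Following [5], we consider the conditions
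$$\text{(I): }\ \mathsf E\prod_{i\in J}X_i\le\prod_{i\in J}p_i,\qquad \text{(E): }\ \mathsf E\prod_{i\in J}(1-X_i)\le\prod_{i\in J}(1-p_i)$$
for all sets $J$. A sample of unweighted keys is *VarOpt* if it has fixed size and equal $p_i$, and satisfies (I) and (E). We use three simple facts.

**(F1)** Suppose $\mathsf E[1_F\prod_{J}y_i]\le\alpha\prod_J m_i$ for an event $F$ and all $J$. Expanding products shows that this persists when $y_i,m_i$ are replaced by $a_i+b_iy_i,\ a_i+b_im_i$ with $a_i,b_i\ge0$. In particular, (I) extends to products of nonnegative nondecreasing functions of the $X_i$, and (E) to nonincreasing ones.

**(F2)** Uniform subsets of fixed size satisfy (I) and (E), as do independent unions of them on disjoint keys. Both conditions survive the deletion of at most one sampled key, each with the same fixed probability $\theta$. Indeed, given $X$, the set $J$ is retained with probability at most $\prod_J(1-\theta)X_i$, and is avoided with probability at most $\prod_J(1-(1-\theta)X_i)$.

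**(F3)** Run the standard rule from a fixed sample $X$ at time $s$ up to time $t$. Put $y_i=(s/t)X_i$ for $i\le s$ and $y_i=k/t$ for $s<i\le t$. Then $\Pr[J\subseteq S_t]\le\prod_Jy_i$ and $\Pr[J\cap S_t=\emptyset]\le\prod_J(1-y_i)$. To see this, note that a step preserves each $\mathsf E[y_i]$ and drops exactly one of $k+1$ keys. Such a choice satisfies (I) and (E), so by (F1) both products are supermartingales in $s$.

**Boxes and kd-trees.** Hyperplanes are axis-parallel, and ties in a coordinate are broken by position. A hyperplane *cuts* a set that has keys on both sides of it. A set lying partly inside a box is cut by one of the box's $2d$ hyperplanes. Products of hierarchies are covered by ordering the leaves of each hierarchy.

A *kd-tree* divides a set into $c$ equal leaves. It splits the set in proportion $\lfloor c/2\rfloor:\lceil c/2\rceil$ and recurses, using the axes cyclically. A hyperplane cuts at most $2^{h-\lfloor h/d\rfloor}$ nodes at depth $h$. It therefore cuts $O(c^{1-1/d})$ leaves and $O(c^{1-1/d}\log 2c)$ nodes.

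**Pair aggregation** [7, 16, 4] rounds a vector in $[0,1]^h$ with integer sum to a $0/1$ vector with the same sum and mean. Each step makes a mean-zero transfer between two fractional entries, leaving at least one integral. The result satisfies (I) and (E) for any choice of pairs.

The *kd-sampler* [4] aggregates equal probabilities bottom-up along a kd-tree with one key per leaf. Each node makes at most one transfer, which affects a box only if the node lies partly inside it. On at most $k$ keys, it thus gives a VarOpt sample of any desired size with variance $\tilde O(k^{1-1/d})$ on every box.

**Tail and correlation bounds.** Let $H$ be binomial or hypergeometric with mean at most $\mu$, and let $0\le D\le\mu$. Each of the events $H\ge\mathsf EH+D$ and $H\le\mathsf EH-D$ has probability at most $e^{-D^2/(3\mu)}$ [11]. Under a product measure, an increasing and a decreasing event are nonpositively correlated (Harris's inequality [10]).

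## 3. CHAINS OF SAMPLES

### 3.1 Definition and Properties

The sampler will remember a subsample of the stream, in which key $i$ stands for $w_i$ keys. Write $w(C)=\sum_{i\in C}w_i$. A set $Y(r)$ at *rate* $r$ is meant to contain $i$ with probability $rw_i$. A *chain* gives each key a finite set of rates, and says for each of them whether $i\in Y(r)$. By convention, $i\notin Y(0)$ and $i\in Y(1/w_i)$.

**Definition 3.** *A chain is $\alpha$-bounded on an event $F$ if, for every $J$ and every choice of a rate $r_i$ for each $i\in J$,*
$$\Pr[F,\ i\in Y(r_i)\ \forall i\in J]\le\alpha\prod_Jr_iw_i,\qquad \Pr[F,\ i\notin Y(r_i)\ \forall i\in J]\le\alpha\prod_J(1-r_iw_i).$$

Chains on disjoint keys that are independent, together with their events, combine by intersecting the events and multiplying the constants. A chain can also be extended by one rate at a time.

**Lemma 4 (Insertion).** *Let a chain be $\alpha$-bounded on $F$. For a fixed set of keys that have the rates $a<b$, add the rate $r=(1-\phi)a+\phi b$, with $Y(a)\subseteq Y(r)\subseteq Y(b)$ on $F$. Suppose that, given $F$ and the existing chain, $Y(r)\setminus Y(a)$ is a VarOpt sample of $Y(b)\setminus Y(a)$ with inclusion probability $\phi$. Then the extended chain is $\alpha$-bounded on $F$.*

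PROOF. By (I), the conditional probability that given keys all lie in $Y(r)$ is at most the product of $(1-\phi)1[i\in Y(a)]+\phi1[i\in Y(b)]$ over those keys. Expand this product and apply Definition 3 to each term. Exclusion follows in the same way from (E). □

**Filling a gap.** Consider keys of total weight $W$, and sets $Y(a)\subseteq Y(b)$ of sizes $aW$ and $bW\le k$. If they differ by $h\ge2$ keys, use the kd-sampler to choose $\lfloor h/2\rfloor$ of those keys. Add them to $Y(a)$ to get the set at rate $a+\lfloor h/2\rfloor/W$, and recurse on both sides. Every step is an insertion. In the end, consecutive sets differ by one key.

Let $z(r)$ be the linear interpolation of their indicator vectors. It has sum $rW$ and at most one fractional entry. Write $z_R(r)=\sum_{i\in R}z_i(r)$. For $r=(1-\phi)a+\phi b$, and given $Y(a)$ and $Y(b)$,
$$\mathsf E\,z_R(r)=(1-\phi)|Y(a)\cap R|+\phi|Y(b)\cap R|,\qquad \mathsf{Var}\,z_R(r)=\tilde O(k^{1-1/d}).\tag{1}$$
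To see this, expose only the $O(\log k)$ insertions into gaps that contain $r$. The interpolated value at $r$ is a martingale. Each increment is the error of one kd-sample, multiplied by a factor in $[0,1]$.

### 3.2 Thinning, Splitting and Merging

Take at most $n$ keys of a common weight $w$, partitioned into *strata*. A *stratified sample* at rate $\rho$ takes a uniform subset of size $\rho w(C)$ from each stratum $C$, independently. It is 1-bounded by (F2).

A *stage* takes a stratified sample from rate $\rho$ to rate $\rho'=\rho-\sigma$. There are three kinds:

- A *thinning* keeps the partition.
- A *split* divides some strata into two parts, each at least a third of the whole.
- A *merge* replaces the partition by a coarser one.

Splits and merges are called *active*. Let $C$ range over the strata of the finer partition. We assume that $\rho w(C)$ and $\rho'w(C)$ are integers, and put $H_C=|Y(\rho)\cap C|$.

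The stage orders each $C$ uniformly at random, subject to the keys of $Y(\rho)$ coming first. It places the first $H'_C$ keys in $Y(\rho')$. In a thinning or split, $H'_C=\rho'w(C)$. In a merge, $(H'_C)$ is a fresh draw of the counts of a stratified sample for the coarser partition at rate $\rho'$.

The stage *succeeds* if $H'_C\le H_C$ for all $C$, that is, if $Y(\rho')\subseteq Y(\rho)$. Note that $Y(\rho')$ is defined even when it fails.

A thinning always succeeds. Read forward, it inserts $\rho'$ between $0$ and $\rho$. Read backward, it inserts $\rho$ between $\rho'$ and $1/w$: given $Y(\rho')$ and all later stages, the dropped keys form independent uniform subsets of the sets $C\setminus Y(\rho')$.

**Lemma 5.** *Suppose $\sigma^2w(C)/\rho\ge\lambda$ for all $C$. Then:*

*(a) $Y(\rho')$ is a stratified sample for the new partition;*

*(b) the chain $Y(\rho),Y(\rho')$ is 1-bounded on success;*

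*(c) the single set $Y(\rho)$ is $n(n+1)e^{-\lambda/9}$-bounded on failure.*

PROOF. Given $H$ and $H'$, the orders of the strata are independent and uniform. This gives (a).

For (b), take disjoint sets $J,J'$ and condition on successful values of $H,H'$. Consider a stratum $C$ with $c$ keys, of which $a$ are in $J$ and $b$ in $J'$. Write $(x)_a$ for the falling factorial.

Given $J'\subseteq Y(\rho')$, the $a$ keys lie in $Y(\rho)$ with probability
$$(H_C-b)_a/(c-b)_a\le(H_C)_a/(c)_a.$$
Given $J\cap Y(\rho)=\emptyset$, the $b$ keys avoid $Y(\rho')$ with probability
$$(c-a-H'_C)_b/(c-a)_b\le(c-H'_C)_b/(c)_b.$$
In both cases the joint conditional probability is at most the product of the two separate ones. One of $H,H'$ is deterministic, so the expectation of this product factors. Now use that $Y(\rho)$ and $Y(\rho')$ are each 1-bounded.

For (c), failure of a merge is independent of $Y(\rho)$. By the tail bound it has probability at most $ne^{-\lambda/3}$.

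Suppose a split of $K=C_1\cup C_2$ fails at $C_1$, and let $D=\sigma w(C_1)$. This event has two equivalent descriptions:
$$H_{C_1}<\rho w(C_1)-D,\qquad H_{C_2}>\rho w(C_2)+D.$$
The sample in $K$ is a product sample with probability $\rho w$, conditioned on its most likely size. The conditioning multiplies probabilities by at most $n+1$.

Under the product measure, the first event is decreasing and the second is increasing. Each has probability at most $e^{-D^2/(3\rho w(K))}\le e^{-\lambda/9}$. Apply Harris's inequality, using the first description when bounding inclusions and the second when bounding exclusions. The other strata are independent of $K$. Summing over the at most $n$ choices of $C_1$ gives (c). □

Part (c) controls failure relative to the products in (I) and (E), however small those products are.

## 4. THE PLAN

### 4.1 Windows, Blocks and the Archive

Let $L$ be the least power of two with $L\ge10^5\log_2n$. If $k<L^4$, the standard rule already proves Theorem 1. Otherwise let $q$ be the largest power of two with $L^4q^3\le k$, and put $Q=16Lq$.

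An *epoch* is a time interval $(M,2M]$ with $M$ a power of two. It is divided into $Q$ *windows* of length $\ell=M/Q$. Let $T_0$ be the first window endpoint with $T_0\ge k+2Q$. We use only windows after $T_0$, so $M>k/2$.

Each window has a uniformly random ordered *list* of $g=\min\{\ell,2^{\lceil\log_2k\rceil}\}$ of its keys. These keys are *tracked* and have weight $\ell/g$. Its other keys have weight $0$. The first $T_0$ keys are tracked with weight $1$. In all, $O(kQ\log n)=O(k^{4/3}\log n)$ keys are tracked. For the rest of this section we condition on the sets of tracked keys, but not on their list order, and ignore untracked keys.

For $\eta\in\{1/q,2/q,4/q,\dots,1\}$, divide the epoch into $1/\eta$ equal intervals. Those lying after $T_0$ are *blocks* of size $\eta$. The children of a block are its two halves, or its windows if $\eta=1/q$. Define
$$N_\eta=(\eta q)^3,\qquad \nu_\eta=\frac{\eta M}{N_\eta},\qquad \sigma_\eta=\frac{L^3q^3\eta}{M}\le\frac{\eta k}{LM}.$$

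A block of size $\eta$ that ends at time $T_B$ has a *start rate*: the largest multiple of $\sigma_\eta$ not exceeding $k/T_B-\eta k/(8M)$. The epoch has a *closing rate*: the largest multiple of $\sigma_1$ not exceeding $k/(4M)$. The closing rate exceeds $k/(8M)$.

As the rate falls, each key passes through a sequence of *units*. Its window is in charge of it first. Below a block's start rate, the block takes over from its children. Below the closing rate, the *archive* takes over from the epoch's parentless units. Each unit uses fresh randomness, as follows.

- **Window.** $Y(j/\ell)$ consists of the first $j$ keys of the list. This is a sequence of thinnings of one stratum.
- **Block.** It begins with the union of its children's samples and partitions. It runs stages of length $\sigma_\eta$ and fills the gap of each successful stage. The active stages are described in Section 4.2.
- **Archive.** It begins with a uniform $k$-subset of $[T_0]$ at rate $k/T_0$, and fills the gap down to rate $0$. At each closing rate it discards its sets at lower rates, adds the samples of the units it takes over, and fills down to $0$ again.

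### 4.2 Regrouping

A block of size $\eta$ ends with $N_\eta$ strata of weight $\nu_\eta$, called *cells*. For $\eta=1/q$, it merges its windows into one cell.

A larger block inherits $N_\eta/4$ cells of weight $4\nu_\eta$. The cells of its two children may have unrelated shapes, and refining them separately would lose a constant factor at every level. We first merge cells of similar shape and position.

**Lemma 6.** *Let a set of keys be partitioned into $N$ equal cells, with every hyperplane cutting at most $\kappa$ of them. The cells can be grouped into clusters so that every hyperplane cuts $O(N^{1-1/d}\log2N)$ clusters, and these contain $O((\kappa+N^{1-1/d})\log2N)$ cells in total.*

The proof is in the Appendix. The block merges each cluster into one stratum. It then divides a cluster of $c$ old cells into $4c$ new cells along a kd-tree, using one split stage per tree level. A thinning precedes and follows every active stage, and all remaining stages are thinnings. This needs at most $3+2\log_2k$ stages.

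Let $\gamma_\eta N_\eta^{1-1/d}$ be the largest number of final cells that a hyperplane cuts in a block of size $\eta$. A cut cluster of $c$ old cells contributes $O(c^{1-1/d})$. Over $h$ such clusters, Hölder's inequality gives $\sum c^{1-1/d}\le(\sum c)^{1-1/d}h^{1/d}$. By Lemma 6,
$$\gamma_\eta\le O(\log k)\,(\gamma_{\eta/2}+1)^{1-1/d},\qquad\gamma_{1/q}\le1.$$
Hence $\gamma_\eta=O(\log^dk)$ for every $\eta$.

Every partition used by the block refines its clusters. So at every stage boundary, the strata cut by a hyperplane have total weight $\tilde O(N_\eta^{1-1/d}\nu_\eta)$. Only cut strata contribute variance on a box, each at most its sample size. All rates of the block are at most $k/M$, so at every boundary $\rho$,
$$\mathsf{Var}\,|Y(\rho)\cap R|=\tilde O\big(N_\eta^{1-1/d}\nu_\eta\,k/M\big)=\tilde O\big(q^{3-3/d}\,\eta^{1-3/d}\big)=\tilde O(V).\tag{2}$$
For $d\ge3$ the largest blocks dominate and give $q^{3-3/d}$. For $d\le3$ the smallest dominate and give $q^2$.

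### 4.3 Properties of the Plan

Fix a window $(T,T']$, and put $p=k/T$ and $p'=k/T'$. We record five consequences of the parameters.

**(P1) Sizes are integral and failures are rare.** Each $\nu_\eta$ is a power of two that is at least the weight of a key. The numbers $\sigma_\eta\nu_\eta=L^3/\eta$ and $\sigma_{1/q}\ell=L^2q/16$ are integers. Hence all prescribed sample sizes are integers, including those at takeovers.

Block rates are below $8L^4q^3/M$. Thus $\sigma_\eta^2w(C)/\rho$ is at least $L^2/8$ when $w(C)\ge\nu_\eta$, and at least $L/128$ when $C$ is a window. The constant in Lemma 5(c) is therefore below $n^{-14}$.

**(P2) There are enough stages.** A block stays in charge at least down to rate $k/T_B-\eta k/(4M)$. So it has at least $L/8-1$ stages.

**(P3) The plan is online.** A block with start rate above $p'$ has $T_B<T'$, so it is complete at time $T$. The same holds for an epoch with closing rate above $p'$.

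**(P4) Windows are short, but not too short.** For the current epoch, $p-p'<k/(QM)<\sigma_{1/q}$. So $p-p'$ is less than every block stage of this or an earlier epoch.

An epoch that is still open at a rate in $[p',p]$ has $M>T/8$. So every unit $U$ in charge at such a rate has
$$1/w(U)\le8Q/T\le k/(2QT)\le p-p'.$$

**(P5) At a rate in $[p',p]$, only $O(L)$ units are in charge of $[T]$.** By (P4), $O(1)$ epochs are involved. A block with a parent is in charge only within $2\eta k/M$ of the rate $k/T_B$. For blocks of one size, these rates are at least $\eta k/(4M)$ apart, which leaves $O(1)$ blocks of each size. The same argument leaves $O(Q/q)$ windows. An epoch also has at most one parentless block of each size, and fewer than $Q/q$ parentless windows.

Let $G(r)$ be the event that all stages with upper boundary above $r$ succeed. On $G(p')$, interpolation defines $z(r)$ on $[T]$ for $p'\le r\le p$. This vector is nondecreasing in $r$ and has sum $rT$. By (P4),
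$$z_i(p')>0\ \Longrightarrow\ z_i(p)=1.\tag{3}$$

**Lemma 7.** *Let $\beta\in[0,1]$, $y=\beta z(p)+(1-\beta)z(p')$ and $r=\beta p+(1-\beta)p'$. For every $J\subseteq[T]$,*
$$\mathsf E\Big[1_{G(p')}\prod_Jy_i\Big]\le\prod_Jrw_i,\qquad \mathsf E\Big[1_{G(p)\setminus G(p')}\prod_Jz_i(p)\Big]\le n^{-13}\prod_Jpw_i.$$
*Both bounds also hold with each factor $x$ of the products replaced by $1-x$.*

PROOF. The units in charge at $p'$ have independent histories. For the first bound it suffices to show that, for each such unit $U$, the sets of its keys that determine $z$ on $[p',p]$ form a chain that is 1-bounded on an event of that history containing $G(p')$. Indeed, $y_i$ is a fixed convex combination of the chain's indicators, and we can expand the product.

Suppose $[p',p]$ meets the interior of an active stage of $U$. By (P4), it lies within that stage and an adjacent thinning. Start from Lemma 5(b). Insert the other boundary of the thinning, forward or backward, and then fill the gaps. Lemma 4 applies at every step.

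Otherwise no active stage of $U$ or of its predecessors is involved, because every block ends with a thinning longer than $p-p'$. The relevant sets then arise from stratified samples by forward insertions and independent unions. This includes the archive, whose inputs are stratified by Lemma 5(a). The chain is 1-bounded with no condition.

On $G(p)\setminus G(p')$, some active stage with upper boundary $\rho\in(p',p]$ fails. There are at most $n$ such stages; fix one. The thinning before it contains $p$. Start from Lemma 5(c), insert that thinning backward, and fill its gap. The result is $n^{-14}$-bounded on the failure. Treat the other units in charge at $p$ as above, using the interval $[p,p]$. Then sum over the stages. □

**Lemma 8.** *For $r\in\{p,p'\}$ and every box $R$,*
$$\mathsf E\big[1_{G(p')}\big(z_R(r)-r\,w(R\cap[T])\big)^2\big]=\tilde O(V).$$

PROOF. By (P5) and the triangle inequality in $L^2$, it suffices to treat one unit. A window interpolates between uniform subsets of size $O(k/Q)=\tilde O(k^{2/3})$. A block is covered by (1) and (2).

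By (1), the archive's error is a sum of $\tilde O(1)$ terms, each scaled by a factor at most one. The terms are its initial error, one filling error per epoch, and the errors of the units it has taken over. The initial variance is at most $T_0-k=\tilde O(k^{2/3})$, and the other terms have just been bounded. □

## 5. FROM THE PLAN TO A RESERVOIR

### 5.1 Crossing a Window

A reservoir can evict only when it accepts. The next lemma spreads a batch of evictions over the arrivals of a window. Its proof, in the Appendix, uses placeholders in the manner of random pairing [9].

**Lemma 9.** *Let $X=S_T$ and $X'\subseteq X$ be given, with $m=k-|X'|$ equal to the floor or ceiling of $\ell p'$. The window $(T,T']$ can be processed, without examining its keys, so that $S_{T'}$ is $X'$ together with a uniform $m$-subset of the window.*

*Moreover, let $T<t\le T'$, define $\beta$ by $\beta p+(1-\beta)p'=k/t$, and put $x_i=\beta X_i+(1-\beta)X'_i$. For $J_0\subseteq[T]$ and $J_1\subseteq(T,t]$, with $J=J_0\cup J_1$,*
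$$\Pr[J\subseteq S_t]\le\psi(m)\prod_{J_0}x_i,\qquad\Pr[J\cap S_t=\emptyset]\le\bar\psi(m)\prod_{J_0}(1-x_i).$$
*Here $\psi(m)=\Pr[J_1\subseteq S_t]$ is nondecreasing in $m$, and $\bar\psi(m)=\Pr[J_1\cap S_t=\emptyset]$ is nonincreasing. The sampled arrivals satisfy (I) and (E) for fixed $m$, with inclusion probability $(k/t)\,m/(\ell p')$. They also satisfy (I) and (E) when $m$ is random with mean $\ell p'$.*

**Algorithm 1** PlannedReservoir

```
1: run the standard rule up to time T0; its sample starts the archive
2: for each window (T, T'] do
3:     extend the plan down to rate p' = k/T'
4:     if some stage has ever failed then
5:         use the standard rule in this window
6:     else
7:         round (z(p'), frac(ℓp')) by pair aggregation, giving (X', b)
8:         process the window by Lemma 9, with m = floor(ℓp') + b
9:     end if
10:    form the window's list: its sampled keys in random order,
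       followed by uniformly random other keys of the window
11: end for
```

The vector in line 7 has integer sum $k-\lfloor\ell p'\rfloor$, and $X'\subseteq S_T$ by (3). The extra keys in line 10 come from an independent uniform sample of $g$ keys of the window.

In both branches, the sampled keys of the window are uniform given their number and everything drawn before its first arrival. So the list is uniform and independent of those earlier draws, as Section 4 requires. It follows that, given the plan and on $G(p)$, the sample $S_T$ has mean $z(p)$ and satisfies (I) and (E). Given the plan, the next rounding is independent of $S_T$.

Let $\mathcal G_t$ denote the tracked sets of the windows completed before time $t$. At time $t$, give weight $1$ to the keys of the current window, and define
$$e_i(t)=\Pr[i\in S_t\mid\mathcal G_t]-w_ik/t.$$
Put $\delta=n^{-12}$.

**Theorem 10.** *Algorithm 1 satisfies*
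$$\Pr[J\subseteq S_t]\le(1+\delta)(k/t)^{|J|},\qquad\Pr[J\cap S_t=\emptyset]\le(1+\delta)(1-k/t)^{|J|}.$$
*For every box $R$, the mean square of $|S_t\cap R|-(k/t)|R\cap[t]|$ is $\tilde O(V)$. Also, $|e_i(t)|\le\delta$ and $\sum_ie_i(t)=0$. The error $e_i(t)$ vanishes on untracked keys and on the current window.*

PROOF. For $t\le T_0$ the sample is uniform, with variance at most $T_0-k$. So let $T<t\le T'$, and condition on $\mathcal G_t$.

On $G(p')$, apply Lemma 9. Average over the two roundings by (F1), and then over the plan by the first bound of Lemma 7. This gives
$$\Pr[G(p'),\,J\subseteq S_t]\le\prod_J\frac{w_ik}{t},\qquad\Pr[G(p'),\,J\cap S_t=\emptyset]\le\prod_J\Big(1-\frac{w_ik}{t}\Big).\tag{4}$$
By (F1) and (F2), averaging over the tracked sets replaces each $w_i$ by $1$.

Suppose instead that failure is first seen at the start of a given window. Condition only on the tracked sets before that window. Apply (F3), then (F1) with the second bound of Lemma 7, and average over the tracked sets. This event contributes at most $n^{-13}$ times the desired product. Summing over windows proves the first claim.

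Lemma 7 with $J=\emptyset$ shows that failure has probability at most $\delta$ given $\mathcal G_t$. Together with (4) for singletons, this gives $|e_i(t)|\le\delta$. Both branches include keys of the current window with probability $k/t$, and untracked keys are not in the sample. The errors sum to zero since $\sum_iw_i=t$.

On $G(p')$, the error on $R$ has four parts.

- *Processing the window.* The keys of $X\setminus X'$ and the arrivals form two groups, each with nonpositive covariances and at most $m$ sampled keys. The variance is $O(m)=O(k/Q)$.
- *Rounding.* There are $O(L)$ fractional entries, by (P5).
- *The plan.* Lemma 8 gives $\tilde O(V)$.
- *Tracking.* A window with $g<\ell$ has $g\ge k$, and adds variance at most $(k\ell/t)^2/g$. These terms sum to at most $k/Q$.

Failure adds at most $k^2\delta\le1$. □

Algorithm 1 only sorts, groups and samples tracked keys. Counting a biased coin flip as one step, its time per arrival is polynomial in $k$ and $\log n$.

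### 5.2 Removing the Bias

For $t>k$ and $|J|\ge2$, a uniform sample satisfies (I) and (E) with room to spare. The ratios of their two sides are at most
$$1-\frac{t-k}{k(t-1)}\qquad\text{and}\qquad1-\frac{k}{(t-k)(t-1)},$$
and both are at most $1-n^{-2}$. We mix in a little of the standard rule, perturbed so that it also cancels the errors $e_i$.

PROOF OF THEOREM 1. Set $e_i(s)=0$ for $s\le T_0$ and for $i>s$. Define
$$\Delta_i(s)=-n(n-1)\Big(e_i(s)-\frac{s-1}{s}\,e_i(s-1)\Big).$$
This vector is determined by the tracked keys in $\mathcal G_s$ and $[T_0]$, and can be computed from them by enumeration. It is supported on those keys and sums to zero. Its entries are at most $2n^2\delta$ in absolute value.

Choose $f_{ij}\ge0$ on pairs of these keys so that $\Delta_i(s)=\sum_j(f_{ij}-f_{ji})$ and $\sum f_{ij}\le2n^3\delta$.

Let $\mathcal B_s$ be the following sampler. It follows the standard rule and draws lists as in line 10, so $\mathcal G_s$ has the same law as in Algorithm 1. Let $c_{ij}$ be the probability, given $\mathcal G_s$, that the standard rule evicts $i$ at step $s$ while $j$ is sampled. By symmetry within windows, $c_{ij}$ is the same for all outcomes that track both keys, and it is zero for the others. For tracked keys it is therefore at least its unconditional value, which exceeds $n^{-3}$.

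At step $s$ only, $\mathcal B_s$ picks the pair $(i,j)$ with probability $f_{ij}/c_{ij}$, and otherwise picks no pair. These probabilities total at most $2n^6\delta$. If it is about to evict $i$ and $j$ is sampled, it evicts $j$ instead.

This changes the conditional inclusion probabilities by exactly $\Delta(s)$. At a time $t\ge s$, the unconditional change is $(s/t)\,\mathsf E\Delta(s)$. A given sample can arise from at most $n^2$ swaps. So the law of $S_s$ is pointwise at most $1+2n^8\delta$ times the uniform law, and standard steps preserve this bound.

The final sampler runs Algorithm 1 with probability $1-1/n$, and each $\mathcal B_s$, $s\in[n]$, with probability $1/n^2$. The bias of key $i$ at time $t$ telescopes:
$$\frac{n-1}{n}\,\mathsf Ee_i(t)+\frac1{n^2}\sum_{s\le t}\frac st\,\mathsf E\Delta_i(s)=0.$$
For $|J|\ge2$, the ratio of the two sides of (I) or (E) is at most
$$\Big(1-\frac1n\Big)(1+\delta)+\frac1n(1+2n^{-4})(1-n^{-2})\le1+\delta+2n^{-5}-n^{-3}\le1.$$
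So every $S_t$ is VarOpt. The samplers $\mathcal B_s$ add $O(k/n)$ to the variance and track the same number of keys. □

## 6. LOWER BOUNDS

The first bound comes from negative dependence, and the second from irrevocability.

PROOF OF THEOREM 2(a). Take the grid $[h]^d$ with $h=\lceil(2k)^{1/d}\rceil$, so that $p=k/h^d\le1/2$. For $i\ne j$ let $c_{ij}=-\mathsf{Cov}(X_i,X_j)$. Then $0\le c_{ij}\le p^2$. Fixed size gives $\sum_{j\ne i}c_{ij}=p(1-p)$, and hence the Sen–Yates–Grundy identity [20]
$$\mathsf{Var}\,|S\cap R|=\sum_{i\in R,\,j\notin R}c_{ij}.$$

The $\lfloor1/(4p)\rfloor$ nearest neighbors of $i$ account for at most $p/4$ of $\sum_jc_{ij}$. So at least $p/4$ lies on keys at distance $\Omega(p^{-1/d})$.

Sum the variance over the $d(h-1)$ halfspaces bounded between consecutive grid layers. Each pair is counted as often as its $\ell_1$ distance, so the sum is $\Omega(kp^{-1/d})=\Omega(hk^{1-1/d})$. Some halfspace has variance $\Omega(k^{1-1/d})$. □

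For part (b) we use random bisection. This is a familiar hard input for online interval coloring (see [12]); an adaptive version is used against samplers in [1]. Here we must also account for evictions.

PROOF OF THEOREM 2(b). Use only the first coordinate. Present $2k$ keys outside $(0,1)$, followed by $m=\lfloor k^{2/3}\rfloor$ more. The $i$th of these is the midpoint of the current interval, initially $(0,1)$. A fair sign $\epsilon_i$ then selects the right half if it is $+1$, and the left half otherwise. The keys with each sign form a range, $R_+$ or $R_-$.

Let $A_i$ indicate that the $i$th key is accepted, and $X_i$ that it is in the final sample. Put $\pi=k/(2k+m)\in[1/3,1/2]$. The errors on $R_+$ and $R_-$ differ by $\sum_i\epsilon_i(X_i-\pi)$.

The value $A_i$ is decided before $\epsilon_i$ is drawn, and $|A_i-\pi|\ge1/3$. For convex $\varphi$, the average of $\varphi(x+a)$ and $\varphi(x-a)$ is convex in $x$ and nondecreasing in $|a|$. Backward induction therefore gives
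$$\mathsf E\Big|\sum_i\epsilon_i(A_i-\pi)\Big|\ge\frac13\,\mathsf E\Big|\sum_i\epsilon_i\Big|\ge\frac{\sqrt m}{3\sqrt3}.$$
The last step uses Hölder's inequality and $\mathsf E(\sum_i\epsilon_i)^4\le3m^2$.

Evictions cannot cancel this error. We have $X_i\le A_i$, and
$$\mathsf E\sum_i(A_i-X_i)=\sum_i\Big(\frac k{2k+i}-\frac k{2k+m}\Big)\le\frac{m^2}{8k}\le\frac{\sqrt m}8.$$
So the expected absolute errors on $R_+$ and $R_-$ sum to at least $\sqrt m/15$. For some fixed choice of signs, one of the two ranges has variance at least $m/900$. □

The same input shows why extra keys must be remembered. Take $m=k$ and a comparison-based sampler that stores only its sampled keys, along with any number of counters. A key rejected on arrival is never compared with a later key, so its sign stays independent of the run. At least $k/2$ keys are rejected in expectation. Hence $\sum_i\epsilon_i(X_i-\pi)$ has second moment $\Omega(k)$. For such samplers, the conclusion of [5] holds in the worst case.

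## 7. CONCLUDING REMARKS

We have determined, up to factors polylogarithmic in the stream length, how structure-aware a VarOpt reservoir can be on unweighted streams. In one and two dimensions the limit comes from recent arrivals, whose errors have not yet been corrected by evictions. From three dimensions on it comes from negative dependence, which constrains offline samples equally.

Three questions remain open. Our stages rely on the symmetry of equally weighted keys, and we do not know the answer for weighted streams. We do not know how to perform the exact correction efficiently. Finally, the input in Theorem 2(b) uses keys of about $k^{2/3}$ bits, so better bounds may be possible for short keys in one or two dimensions.

## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 6

Let $h=\lceil N^{1/d}\rceil$. On each axis, divide the keys into consecutive slabs $0,\dots,h-1$ whose sizes differ by at most one. Suppose a cell extends from slab $a$ to slab $b$. We assign it an *envelope* on this axis.

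If $a=b$, the envelope is that slab. At most $N/h+1$ cells have a given envelope of this kind.

Otherwise let $s$ be the largest power of two with $s\le b-a$, and let $u=s\lfloor a/s\rfloor$. The envelope is the index interval $[u,u+3s)$, which contains $[a,b]$. Since $a<u+s\le b$, the boundary just before slab $u+s$ cuts the cell. So at most $\kappa$ cells have a given envelope of this kind.

Each axis has $O(h)$ envelopes, and each slab lies in $O(\log2h)$ of them. Put two cells in the same cluster if their envelopes agree on every axis.

If a hyperplane cuts a cluster, then the cluster's envelope on that axis contains the slab of the last key before the hyperplane. There are $O(\log2h)$ such envelopes. Each belongs to $O(h^{d-1})$ clusters, which together have at most $\kappa+N/h+1$ cells. □

### Proof of Lemma 9

**A virtual population.** Put $P_t=t\ell/T'$ and $j=t-T$. Direct calculation gives
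$$P_t\ge j,\qquad P_{T'}=\ell,\qquad j/P_t=1-\beta,\qquad\ell p'/P_t=k/t.$$
Since $T-k\ge2Q\ge T'/\ell$, we also have $m\le\lfloor P_T\rfloor$.

Draw one uniform $\zeta\in[0,1)$. With $a=\lfloor P_t\rfloor$, set
$$f_t=\frac{(a+1)(P_t-a)}{P_t},\qquad Z_t=a+1[\zeta<f_t].$$
Then $\mathsf E[1/Z_t]=1/P_t$. The value $f_t$ increases while $a$ is fixed, and it lies between $P_t-a$ and $2(P_t-a)$. Since $P_t$ grows by less than $1/3$ per step, $f_t$ falls whenever $a$ rises. Hence $Z_t-Z_{t-1}\in\{0,1\}$.

**The process.** Leave $X'$ untouched, and call the keys of $X\setminus X'$ *outgoing*. Given $\zeta$, we maintain the following invariant. The other $m$ slots hold a uniform $m$-subset of a population of $Z_t$ elements, namely the $j$ arrivals and $Z_t-j$ placeholders. A slot that holds a placeholder is occupied by an outgoing key.

If $Z_t=Z_{t-1}+1$, the arrival is a new element. Accept it with probability $m/Z_t$, into a uniformly random one of the $m$ slots.

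If $Z_t=Z_{t-1}$, the arrival takes the identity of a random placeholder. Accept it with probability equal to the fraction of placeholders that are sampled, and on acceptance evict a uniformly random remaining outgoing key.

Both steps preserve the invariant. At time $T'$ no placeholders remain, which proves the first claim.

**The inequalities.** Let $H$ be the number of sampled arrivals. Given $H$, the sampled arrivals and the evicted outgoing keys are independent uniform $H$-subsets. So $\Pr[J_1\subseteq S_t\mid H]$ is nondecreasing in $H$, and $\Pr[J_0\subseteq S_t\mid H]$ is nonincreasing. Oppositely monotone functions of one variable have nonpositive covariance. Therefore
$$\Pr[J\subseteq S_t]\le\psi(m)\Pr[J_0\subseteq S_t],$$
and likewise for exclusion. It remains to treat the two groups separately.

For $u\le a$, let $K_u$ be the intersection of $[a]$ with a uniform $u$-subset of $[Z_t]$. It is distributed as a uniform $u$-subset of $[a]$ with at most one uniformly chosen element deleted. By (F2), it satisfies (I) and (E), with inclusion probability $u/P_t$.

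The hypergeometric law is symmetric in the sample size and the number of marked elements. So the evicted outgoing keys are distributed as $K_j\cap[m]$. Each is evicted with probability $j/P_t=1-\beta$, which gives the factors $x_i$ and $1-x_i$.

The sampled arrivals are distributed as $K_m\cap[j]$. This gives the claims for fixed $m$, and the monotonicity of $\psi$ and $\bar\psi$. For random $m$, first draw $\lceil\ell p'\rceil$ elements of $[Z_t]$, and then delete a uniform one with the appropriate probability. A second use of (F2) gives (I) and (E), with inclusion probability $\ell p'/P_t=k/t$. □
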